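\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\operatorname{E}}

\begin{document}

\title{Why a real-valued bispectrum forces reversibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a linear time series with a finite third absolute moment and an
a.e.\ positive spectrum. Igl\'oi and Terdik proved that $X$ is reversible
whenever its bispectrum is real and not a.e.\ zero. We give a short proof that
uses neither a formula for the bispectrum nor a functional equation. Time
reversal preserves second and third moments, so it sends a noise variable to a
combination of noise variables whose coefficients satisfy
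$\sum b_k^2=\sum b_k^3=1$. Such a combination has only one term. We also
correct a companion statement on causal representations.
\end{abstract}

\section{Introduction}

The bispectrum of a reversible time series has no imaginary part, and the test
of Hinich and Rothman \cite{HR} is built on this fact. Igl\'oi and Terdik
\cite{IT} proved a converse for linear time series. The purpose of this note is
a simpler proof of their result under the same hypotheses, see Theorem
\ref{main}. Their corollary on third order reversibility comes from the same
argument, see Corollary \ref{third}. Their second theorem, which rules out
causal representations, needs an exception for finite moving averages, see
Theorem \ref{causal}.

We first fix the terminology. A real stationary time series
$X=\{X(t),t\in\mathbb Z\}$ is \emph{reversible} if $\{X(-t),t\in\mathbb Z\}$
has the same finite dimensional distributions as $X$. It is \emph{linear} if
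\begin{equation}\label{MA}
X(t)=\sum_{k\in\mathbb Z}c(k)Z(t-k),\qquad \sum_{k\in\mathbb Z}c(k)^2<\infty,
\end{equation}
where the noise variables $Z(t)$ are i.i.d.\ with mean zero and finite
variance. We leave out the zero series and scale so that $\E Z(0)^2=1$. The
\emph{spectrum} of $X$ is then $|\varphi|^2/(2\pi)$, where
$\varphi(\omega)=\sum_k c(k)e^{-ik\omega}$ in $L^2[0,2\pi)$. The representation
is \emph{causal} if $c(k)=0$ for $k<0$.

The proof in \cite{IT} works with the phase of $\varphi$. It identifies the
bispectrum with a multiple of
$\varphi(\omega_1)\varphi(\omega_2)\varphi(-\omega_1-\omega_2)$, deduces that
the phase satisfies Cauchy's equation a.e.\ and modulo $\pi$, and solves that
equation by theorems of Jurkat and de Bruijn and of Baron and Kannappan. This is
also the usual route for recovering a function from its triple correlation, see
\cite[Section 2]{JK}. It can be shortened by recognizing
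$\varphi/\overline{\varphi}$ as a character of the circle. Even then one has to
establish the product formula for square summable coefficients and to solve a
functional equation that holds only almost everywhere.

Our proof has neither of these steps. It rests on the fact that a real sequence
with $\sum b_k^2=\sum b_k^3=1$ consists of zeros and a single $1$. This way of
recognizing a noise variable is not new. It is the principle of cumulant-based
blind deconvolution, see Donoho \cite{Do} and Shalvi and Weinstein \cite{SW}.
The closest work in method is that of Cheng \cite{Ch90}, who used cumulant
deconvolution to prove a uniqueness theorem for (\ref{MA}). What we add is to
apply the principle to time reversal, regarded as an isometry. The connection
between reversibility and symmetric coefficients is also known, see
\cite{Ch99}; we need only its easy direction, and prove it.

No result of these papers is used below. Besides elementary Hilbert space
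theory, Parseval's identity and the inequalities of H\"older and Jensen, we use
two textbook facts.
\begin{itemize}
\item[(F)] An integrable function on $[0,2\pi)$ or $[0,2\pi)^2$ whose Fourier
coefficients all vanish is zero a.e.
\item[(M)] If $\mathcal F_N$ is an increasing sequence of $\sigma$-fields and
$Y\in L^3$ is measurable with respect to $\sigma(\bigcup_N\mathcal F_N)$, then
$\E(Y\mid\mathcal F_N)\to Y$ in $L^3$; see \cite[Chapter VII]{Doob}.
\end{itemize}

Section \ref{moments} contains the definition of the bispectrum and a formula
for third moments. The results are formulated in Section \ref{results} and
proved in Section \ref{proofs}.

\section{The third moments of a linear time series}\label{moments}

For centered variables, third order joint cumulants are the same as third
moments. The broad definition of the bispectrum in \cite{IT}, which requires no
summability, therefore reads as follows.

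\begin{definition}
Suppose that $X$ is stationary and centered, with $\E|X(0)|^3<\infty$. An
integrable function $B$ on $[0,2\pi)^2$ is the bispectrum of $X$ if, for all
$s,t\in\mathbb Z$,
\begin{equation}\label{bisp}
\E\bigl(X(0)X(s)X(t)\bigr)=\int_0^{2\pi}\!\!\int_0^{2\pi}
e^{i(s\omega_1+t\omega_2)}B(\omega_1,\omega_2)\,d\omega_1\,d\omega_2 .
\end{equation}
\end{definition}

For a linear time series (\ref{MA}), let $H$ be the real Hilbert space of
random variables with orthonormal basis $\{Z(k),k\in\mathbb Z\}$. We write
$a_k(Y)=\E(YZ(k))$ for the coordinates of $Y\in H$, so that
$a_k(X(t))=c(t-k)$. Let $H_0\subset H$ consist of the finite linear
combinations of the variables $X(t)$. The following formula is standard, and a
form of it is also the starting point of \cite{IT}.

\begin{lemma}\label{cubic}
If $X$ is linear and $\E|X(0)|^3<\infty$, then $\E|Z(0)|^3<\infty$. With
$\kappa=\E Z(0)^3$,
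\begin{equation}\label{tri}
\E(UVW)=\kappa\sum_k a_k(U)\,a_k(V)\,a_k(W),\qquad U,V,W\in H_0 .
\end{equation}
\end{lemma}

\section{Reversibility and causality when the bispectrum is real}\label{results}

\begin{theorem}[Igl\'oi and Terdik]\label{main}
Suppose that the linear time series (\ref{MA}) has an a.e.\ positive spectrum,
that $\E|X(0)|^3<\infty$, and that its bispectrum is real and not a.e.\ zero.
Then there is an integer $n$ with $c(k)=c(n-k)$ for all $k$, and $X$ is
reversible.
\end{theorem}

For a skewed series the condition on the bispectrum can be exchanged for one on
three dimensional distributions.

\begin{definition}
A stationary time series $X$ is reversible in third order if
$(X(r),X(s),X(t))$ and $(X(-r),X(-s),X(-t))$ have the same distribution
whenever $r<s<t$.
\end{definition}

\begin{corollary}[Igl\'oi and Terdik]\label{third}
Suppose that $X$ is linear with an a.e.\ positive spectrum,
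$\E|X(0)|^3<\infty$ and $\E X(0)^3\neq0$. Then reversibility of $X$ is
equivalent to its reversibility in third order.
\end{corollary}

Theorem 2 of \cite{IT} asserts that an a.e.\ positive spectrum together with a
real, nonzero bispectrum excludes a causal linear representation. This is too
strong. If $\kappa\neq0$, the causal series $X(t)=Z(t)$ is a counterexample. So
is $X(t)=Z(t)+Z(t-1)$, whose spectrum is $(1+\cos\omega)/\pi$ and whose
bispectrum, by (\ref{tri}), is
\[
\frac{\kappa}{2\pi^2}\bigl(1+\cos\omega_1+\cos\omega_2+\cos(\omega_1+\omega_2)\bigr).
\]
Every exception is a symmetric finite moving average like these two.

\begin{theorem}\label{causal}
Under the hypotheses of Theorem \ref{main}, if (\ref{MA}) is causal, then
$X(t)=\sum_{k=0}^{n}c(k)Z(t-k)$ for some $n\geq0$, with $c(k)=c(n-k)$.
\end{theorem}

\section{Proofs and a preliminary lemma}\label{proofs}

\begin{proof}[Proof of Lemma \ref{cubic}]
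Choose $j$ with $c(j)\neq0$. Since $c(j)Z(0)=\E(X(j)\mid Z(0))$, Jensen's
inequality gives $Z(0)\in L^3$. For $Y\in H_0\subset L^3$, independence and (M)
give
\[
Y_N:=\sum_{|k|\leq N}a_k(Y)Z(k)=\E\bigl(Y\mid Z(-N),\dots,Z(N)\bigr)
\longrightarrow Y\quad\text{in }L^3 .
\]
Now $\E(Z(k)Z(l)Z(m))$ is $\kappa$ if $k=l=m$ and $0$ otherwise. Hence
$\E(U_NV_NW_N)=\kappa\sum_{|k|\leq N}a_k(U)a_k(V)a_k(W)$, and H\"older's
inequality allows us to let $N\to\infty$.
\end{proof}

Positivity of the spectrum enters only through the next lemma, which is
Wiener's classical criterion for the translates of a sequence to span $\ell^2$.

\begin{lemma}\label{dense}
If the spectrum of the linear time series $X$ is a.e.\ positive, then $H_0$ is
dense in $H$.
\end{lemma}

\begin{proof}
Let $Y\in H$ be orthogonal to $H_0$, and put
$\alpha(\omega)=\sum_k a_k(Y)e^{-ik\omega}\in L^2[0,2\pi)$. By Parseval's
identity, for every $t\in\mathbb Z$,
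\[
0=\E(YX(t))=\sum_k a_k(Y)c(t-k)
=\frac1{2\pi}\int_0^{2\pi}\alpha(\omega)\varphi(\omega)e^{it\omega}\,d\omega .
\]
So $\alpha\varphi=0$ a.e.\ by (F). As $\varphi\neq0$ a.e., we get $\alpha=0$
a.e., that is, $Y=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $B$ is not a.e.\ zero, (F) shows that some moment in (\ref{bisp}) is
nonzero, so $\kappa\neq0$ by (\ref{tri}). Since $B$ is real, taking complex
conjugates in (\ref{bisp}) and using stationarity gives
\begin{equation}\label{even}
\E\bigl(X(r)X(s)X(t)\bigr)=\E\bigl(X(-r)X(-s)X(-t)\bigr),
\qquad r,s,t\in\mathbb Z .
\end{equation}
The bispectrum plays no further part.

Define time reversal on $H_0$ by
\[
R\Bigl(\sum_t p_tX(t)\Bigr)=\sum_t p_tX(-t).
\]
The two sums have the same variance, because the autocovariance function is
even. Thus $R$ is well defined, and by Lemma \ref{dense} it extends to a linear
isometry of $H$ into itself. For $Y\in H_0$ we have $\E(RY)^3=\E Y^3$ by
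(\ref{even}). By (\ref{tri}) and $\kappa\neq0$, this says that
\begin{equation}\label{cubes}
\sum_k a_k(RY)^3=\sum_k a_k(Y)^3 .
\end{equation}
Both sides are continuous on $H$, since convergence in $\ell^2$ implies
convergence in $\ell^3$. So (\ref{cubes}) holds for all $Y\in H$.

Take $Y=Z(0)$ and put $b_k=a_k(RZ(0))$. Then $\sum_k b_k^2=1$ because $R$ is an
isometry, and $\sum_k b_k^3=1$ by (\ref{cubes}). Therefore
\[
\sum_k b_k^2(1-b_k)=0 .
\]
No term is negative, as $|b_k|\leq1$. Hence each $b_k$ is $0$ or $1$, and
exactly one of them is $1$. In other words, $RZ(0)=Z(-n)$ for some integer $n$.
Since $R$ preserves inner products,
\[
c(k)=\E\bigl(X(k)Z(0)\bigr)=\E\bigl(X(-k)Z(-n)\bigr)=c(n-k),\qquad k\in\mathbb Z .
\]
Finally, with $Z'(t)=Z(-n-t)$,
\[
X(-t)=\sum_k c(n-k)Z(-t-n+k)=\sum_k c(k)Z'(t-k).
\]
This is (\ref{MA}) with $Z$ replaced by the i.i.d.\ sequence $Z'$, which has
the same distribution as $Z$. So $X$ is reversible.
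\end{proof}

\begin{proof}[Proof of Corollary \ref{third}]
A reversible series is plainly reversible in third order. Conversely, third
order reversibility gives (\ref{even}); for repeated indices one passes to
marginal distributions. Also $\kappa\neq0$, by (\ref{tri}) and
$\E X(0)^3\neq0$. The proof of Theorem \ref{main} now applies from its second
paragraph on.
\end{proof}

\begin{proof}[Proof of Theorem \ref{causal}]
Take $n$ from Theorem \ref{main}. For $k>n$, causality gives $c(k)=c(n-k)=0$.
Thus $c(k)$ can be nonzero only for $0\leq k\leq n$, and $n\geq0$ because $X$
is not the zero series.
\end{proof}

\begin{thebibliography}{9}

\bibitem{Ch90} Q. Cheng, Maximum standardized cumulant deconvolution of
non-Gaussian linear processes, \emph{Ann. Statist.} \textbf{18} (1990)
1774--1783.

\bibitem{Ch99} Q. Cheng, On time-reversibility of linear processes,
\emph{Biometrika} \textbf{86} (1999) 483--486.

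\bibitem{Do} D. L. Donoho, On minimum entropy deconvolution, in: D. F. Findley
(ed.), \emph{Applied Time Series Analysis II}, Academic Press, New York, 1981,
565--608.

\bibitem{Doob} J. L. Doob, \emph{Stochastic Processes}, Wiley, New York, 1953.

\bibitem{HR} M. J. Hinich and P. Rothman, Frequency-domain test of time
reversibility, \emph{Macroeconomic Dynamics} \textbf{2} (1998) 72--88.

\bibitem{IT} E. Igl\'oi and Gy. Terdik, When the bispectrum is real-valued,
arXiv:1307.4625 (2013).

\bibitem{JK} Ph. Jaming and M. N. Kolountzakis, Reconstruction of functions
from their triple correlations, arXiv:math/0207051 (2002).

\bibitem{SW} O. Shalvi and E. Weinstein, New criteria for blind deconvolution
of nonminimum phase systems (channels), \emph{IEEE Trans. Inform. Theory}
\textbf{36} (1990) 312--321.

\end{thebibliography}

\end{document}
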